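# The 1-Finite Context Property of Minor-Closed Graph Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributional learner of Shoudai, Matsumoto and Suzuki for regular formal graph systems (FGSs) assumes the 1-finite context property (1-FCP). In this paper, we ask which classes of graphs have this property. We show that every minor-closed class of bounded treewidth has it, with or without a degree bound. So does every language of pathwidth at most $p$ that is definable in counting monadic second-order logic, and the number of ports needed in the worst case is $\Theta(3^p)$. In contrast, for $d\ge3$ and $w\ge2$, the connected graphs of degree at most $d$ and treewidth at most $w$ have no regular FGS with the 1-FCP.

## 1 Introduction

A grammar has the 1-FCP if each nonterminal generates exactly the objects that fit into one fixed context. This is a basic assumption of distributional learning from positive data and membership queries [4,16]. It is the strong form of the property in the terminology of Kanazawa and Yoshinaka [8]. Every regular string language has it, since the states of its minimal automaton are named by prefixes. For trees, Carme et al. [2] showed that top-down automata with this property do not recognize all regular languages.

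Regular FGSs, due to Uchida et al. [15], are logic programs equivalent to hyperedge replacement grammars. Shoudai et al. [12] gave a learner for regular FGS languages with the 1-FCP inside the universal set $\mathcal G_{d,w}$ of graphs of degree at most $d$ and treewidth at most $w$. A later version [13] admits more general rules. Both take the context property as a hypothesis, and the only example in [12] is the class of two-terminal series parallel graphs of bounded degree. We know of no earlier general criterion for a graph class to have the property, nor of an answer for $\mathcal G_{d,w}$ itself.

In this paper, we prove the following results.

- Every language of finite index and pathwidth at most $p$ has the 1-FCP with $O(3^p)$ ports (Theorem 1). Both the restriction to bounded pathwidth and the number of ports are sharp (Theorems 3 and 4).
- A minor-closed class, with or without a degree bound, has the 1-FCP as soon as it has a regular FGS at all (Theorem 2). In particular, $\mathcal G_{d,w}$ has it.
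- The set of connected graphs in $\mathcal G_{d,w}$ does not have it when $d\ge3$ and $w\ge2$ (Theorem 5).

The difficulty is that a predicate must generate every fragment that fits its context, however badly the ports are placed. Decomposing such fragments calls for predicates with more ports, whose contexts admit still worse fragments. To stop this regress, we adapt the pebbling method of Cattell et al. [3], which is related to the excluded forest theorem [1]. The use of linked separations goes back to Thomas [14], and their combination with a finite congruence to Lagergren and Arnborg [9]. Our main new tool is a saturation argument (Lemma 9). Among the negative results, the use of an inequality on three values follows [2], and Theorem 5 was suggested by the lower bound of Fraigniaud and Nisse [7] for connected graph searching.

## 2 Preliminaries

Graphs are finite, undirected and loopless. Parallel edges are allowed, and edges carry labels from a finite alphabet. For a vertex set $C$, $N(C)$ is the set of its neighbors outside $C$, and $N[C]=C\cup N(C)$. Disjoint paths are vertex-disjoint. The complete binary tree of height $h$ is denoted by $T_h$.

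**Definition 1 (Fragment and pattern).** A *fragment* of *rank* $r$ is a graph with a list of $r$ distinct vertices, called *ports*. Its other vertices are *inner*. For fragments of equal rank, $\alpha\odot\beta$ is the graph obtained from their disjoint union by identifying corresponding ports. A *pattern* $f$ is a fragment with $m\ge0$ hyperedges, called *holes*, each attached to a list of distinct vertices. Gluing fragments $\beta_1,\dots,\beta_m$ into the holes gives the fragment $f(\beta_1,\dots,\beta_m)$.

For a pattern $u$ with one hole, $\alpha\cdot u$ is the fragment obtained by gluing $\alpha$ to $u$ and taking the vertices of the hole as ports. Thus $(\alpha\cdot u)\odot x=\alpha\odot u(x)$.

**Definition 2 (Regular FGS [15]).** A *regular FGS* has finitely many ranked predicates and finitely many rules
$$q_0(f(x_1,\dots,x_m))\leftarrow q_1(x_1),\dots,q_m(x_m).$$
The sets $GL(q)$ are the least sets of fragments closed under the rules. The system defines $GL(q_*)$, where $q_*$ is an initial predicate of rank 0. Its *rank* is the largest rank of a predicate.

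**Definition 3 (1-FCP [12]).** For a graph language $L$, the *residual* of a fragment $\alpha$ is $R(\alpha)=\{\beta\mid\alpha\odot\beta\in L\}$. A regular FGS defining $L$ has the *1-FCP* if every predicate $q$ has a *context* $\gamma_q$ with $GL(q)=R(\gamma_q)$. We then also say that $L$ has the 1-FCP.

We omit vertex labels, since port lists do the work of the pointer labels of [12]. We also drop two restrictions made there. First, as in [13], rules need not be in Chomsky normal form. Second, graphs and fragments need not be connected. Disconnected fragments already arise when a connected graph is cut along a partition of its edges.

In a derivation tree, a node $v$ has a predicate $q_v$ and derives a fragment $\beta_v$. Each edge is *created* by the rule at exactly one node. The vertex sets of the patterns used at the nodes are the bags of a tree decomposition, so every regular FGS language has bounded treewidth. At pairwise incomparable nodes $v$, the fragments $\beta_v$ can be replaced simultaneously by arbitrary members of $GL(q_v)$.

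A *model* of $H$ in $G$ assigns disjoint connected *branch sets* of $G$ to the vertices of $H$, and distinct edges between the corresponding sets to the edges of $H$. Labels are ignored. A class is *minor-closed* if it contains every graph that has a model in one of its members. For fragments or patterns, $f\preceq g$ means that $f$ has a model in $g$ in which each port and each hole vertex of $g$ lies in the branch set of the corresponding vertex of $f$. This relation is transitive and is preserved by substitution and gluing.

A language has *finite index* if it has finitely many residuals of each rank. We use the following known results.

**Lemma 1 ([5,6,11]).**

(a) *Every language definable in counting monadic second-order logic has finite index. Minor-closed classes have finitely many excluded minors, so they and their restrictions to bounded degree have finite index.*

(b) *For $j\ge1$, a tree has pathwidth at least $j+1$ if and only if deleting some vertex leaves three components of pathwidth at least $j$.*

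Let $\|\beta\|$ be the sum of the numbers of edges, vertices and inner vertices of $\beta$. Let $\mathcal A$ be a set of fragments, $\alpha\in\mathcal A$ and $\beta\in R(\alpha)$. A *step* for $(\alpha,\beta)$ consists of a pattern $f$ and fragments $\alpha_i\in\mathcal A$, $\beta_i\in R(\alpha_i)$ such that
$$\beta=f(\beta_1,\dots,\beta_m),\qquad \|\beta_i\|<\|\beta\|,\qquad f(R(\alpha_1),\dots,R(\alpha_m))\subseteq R(\alpha).$$

**Lemma 2.** *Let $L$ have finite index, and let $\mathcal A$ be a set of fragments of rank at most $\rho$ that contains the empty graph. Suppose that every pair $(\alpha,\beta)$ as above has a step whose pattern lies in a fixed finite set. Then $L$ has a regular FGS of rank at most $\rho$ with the 1-FCP.*

*Proof.* Take the finitely many residuals of members of $\mathcal A$ as predicates, with the residual $L$ of the empty graph as the initial one. Take the inclusions occurring in the steps as rules. By induction on derivations, each predicate generates a subset of its residual. By induction on $\|\beta\|$, it generates all of it. □

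**Lemma 3.** *Let $c\ge1$, and let $H$ contain a model of a complete binary tree of height at most $c$. Let $x_1,\dots,x_m$ lie in the branch sets of distinct leaves. Suppose that for each $i<m$ there are at most $k$ disjoint paths in $H$ between $\{x_1,\dots,x_i\}$ and $\{x_{i+1},\dots,x_m\}$. Then $m\le(2c)^k$.*

*Proof.* We use induction on $k$. If $k=0$, then $m\le1$. Let $k\ge1$ and $m\ge2$. Delete the branch sets on the paths from the root to the leaves of $x_1$ and $x_m$. They contain an $x_1$–$x_m$ path, which crosses every split of the sequence. At most $2c-2$ models of complete binary trees remain. The subgraph induced by each satisfies the hypothesis with $k-1$ for its own subsequence. Hence $m\le2+(2c-2)(2c)^{k-1}\le(2c)^k$. □

## 3 Languages of Bounded Pathwidth

For rooted trees, $B\sqsubseteq T$ means that $B$ is empty or is isomorphic to a rooted subtree of $T$ with the same root as $T$. Let $T[t]$ be the subtree consisting of $t$ and its descendants. A *guide* is a finite rooted tree $T$ in which every node has zero or two children, and $T[t']\sqsubseteq T[t]$ whenever $t'$ is a child of $t$. Every $T_h$ is a guide.

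**Definition 4 (Tame fragment).** Fix a guide $T$. A *witness* for a fragment $\alpha$ is a model in $\alpha$ of some $B\sqsubseteq T$ such that every port lies in a branch set and no branch set contains two ports. A fragment is *tame* if it has a witness. It is *full* if it has a witness with $B=T$ in which the branch set of every leaf contains a port.

From now on, $\mathcal A$ is the set of tame fragments. Their rank is at most $|T|$, and the empty graph is tame. If $\alpha$ is tame and $\alpha\preceq\alpha'$, then $\alpha'$ is tame.

**Lemma 4.** *A tame fragment has a witness in which the branch set of every node with fewer than two children in $B$ contains a port.*

*Proof.* Take a witness with $B$ smallest, and suppose that such a node $t$ has no port. If $t$ is a leaf, delete it. If it has one child $t'$, merge their branch sets. This gives a witness because $B[t']\sqsubseteq T[t']\sqsubseteq T[t]$. Both cases contradict minimality. □

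**Lemma 5.** *If $\alpha$ is tame but not full and $\beta\in R(\alpha)$, then $(\alpha,\beta)$ has a step whose pattern has at most $|T|$ vertices, one edge and one hole.*

*Proof.* Take a witness as in Lemma 4. Then $B\ne T$.

If $B$ is empty, the rank is 0. If $\beta$ is empty as well, use the empty pattern without holes. Otherwise make one vertex of $\beta$ a port, add it to $\alpha$, and use it as the branch set of the root.

If $B$ is not empty, some node $t$ of $B$ has a child in $T$ outside $B$. Its branch set contains a port $v$. If $v$ is isolated in $\beta$, remove it from $\beta$ and from the port list of $\alpha$. Otherwise move an edge $vv'$ from $\beta$ to $\alpha$. If $v'$ was not a port, make it one, and use $\{v'\}$ as the branch set of a new child of $t$.

Each of these operations writes $\beta=f(\beta_1)$, with $\|\beta_1\|<\|\beta\|$ and $\alpha_1=\alpha\cdot f$ tame. Since $x\in R(\alpha_1)$ if and only if $f(x)\in R(\alpha)$, it is a step. □

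**Theorem 1.** *Every language of finite index whose graphs have pathwidth at most $p$ has a regular FGS with the 1-FCP of rank less than $6\cdot3^p$.*

*Proof.* Write $(A,A')$ for a root with subtrees $A$ and $A'$. Let $A_0$ be a single node, $A'_j=(A_j,A_j)$ and $A_{j+1}=(A'_j,A_j)$. Induction gives $A_j\sqsubseteq A'_j\sqsubseteq A_{j+1}$, so $T=A_{p+1}$ is a guide. It has $6\cdot3^p-1$ nodes. It contracts to the complete ternary tree of height $p+1$, which has pathwidth greater than $p$ by Lemma 1(b). Thus full fragments have empty residuals, and Lemmas 2 and 5 apply. □

## 4 Minor-Closed Languages

When pathwidth is unbounded, we also need a step for a full fragment $\alpha$. We will cut $\alpha\odot\beta$ at a place where each side can range independently over a whole residual.

In Lemmas 6–8, $G$ is a graph of treewidth at most $w$, where $w\ge1$, and $P\subseteq V(G)$. A vertex set is *$h$-high* if it contains a model of $T_h$ with a vertex of $P$ in the branch set of every leaf.

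For nonempty connected sets $C'\subseteq C$, write $C'\lhd C$ if there is a connected set $F\subseteq C\setminus C'$ that meets $P$ and contains a neighbor of every vertex of $N(C)$. We call $F$ a *collar*. For nonempty connected sets,
$$C''\subseteq C'\lhd C\subseteq C^+\quad\text{implies}\quad C''\lhd C^+. \tag{1}$$
Indeed, every component of $C^+\setminus C$ meets $N(C)$, so $F\cup(C^+\setminus C)$ is a collar.

**Definition 5 (Nest).** A *$k$-nest of depth $n$* is a family of nonempty connected sets $C_s$ with $|N(C_s)|\le k$, indexed by the binary strings of length at most $n$. For $|s|<n$, the sets $C_{s0}$ and $C_{s1}$ must be disjoint and nonadjacent, and must satisfy $C_{s0},C_{s1}\lhd C_s$.

The collars of successive pairs along a branch of a nest are pairwise disjoint.

**Lemma 6.** *For all $w,n$ there is an $h$ such that $G$ has a $w$-nest of depth $n$ whenever $V(G)$ is $h$-high.*

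*Proof.* Take the elimination forest of an elimination ordering of $G$ of width at most $w$. This is a rooted forest on $V(G)$ in which the ends of every edge are comparable. The set $D_v$ consisting of $v$ and its descendants is connected, and $|N(D_v)|\le w$. Choose $c\ge1$ with
$$2^c\ge(2c)^w\bigl(w(2c)^w+w+3\bigr).$$
We claim that if $D_v$ is $(j+c)$-high, then there are two incomparable vertices $u$ such that $D_u$ is $j$-high and $D_u\lhd D_v$. Iterating the claim proves the lemma with $h=cn$.

In a model of $T_{j+c}$ showing that $D_v$ is high, merge each subtree at depth $c$ into one branch set, called a *cell*. This gives a model of $T_c$. Each cell is connected, so it has a *top* vertex that is an ancestor of all its other vertices.

If $x_1,x_2,\dots$ are tops in descending order on a path of the forest, then $N(D_{x_{i+1}})$ meets every path between the first $i$ and the rest. By Lemma 3 there are at most $(2c)^w$ such tops. Hence at least $w(2c)^w+w+3$ tops $u$ have no other top below them. Their sets $D_u$ are $j$-high, disjoint and nonadjacent.

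Choose as *terminals* a vertex $a_0\in P\cap D_v$ and, for each vertex of $N(D_v)$, one neighbor in $D_v$. Discard the at most $w+1$ sets $D_u$ that contain a terminal.

For a terminal $a\ne a_0$, consider the remaining sets $D_u$ that separate $a$ from $a_0$ in $G[D_v]$. When contracted, they become cut vertices between $a_0$ and $a$. They can therefore be ordered $D_{u_1},D_{u_2},\dots$ so that each separates the earlier ones from the later ones. Then $N(D_{u_i})$ meets every path of $G[D_v]$ between $\{u_1,\dots,u_i\}$ and $\{u_{i+1},\dots\}$. By Lemma 3 there are at most $(2c)^w$ of these sets. Discard them, for each $a$.

At least two sets $D_u$ survive. For each, all terminals lie in one component of $G[D_v\setminus D_u]$, and this component is a collar. □

For a prefix $s$ of $s'$ in an $r$-nest, a *linkage from $s$ to $s'$* is a set of $r$ disjoint paths from $N(C_s)$ to $N(C_{s'})$ inside $N[C_s]\setminus C_{s'}$. The nest is *linked* if all these linkages exist. In that case $|N(C_s)|=r$ for all $s$.

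**Lemma 7.** *For all $w,m$ there is an $h$ such that, whenever $V(G)$ is $h$-high, $G$ has a linked $r$-nest of depth $m$ for some $1\le r\le w$.*

*Proof.* Put $n_0=1$ and $n_k=(m+1)(n_{k-1}+1)$. Apply Lemma 6 with $n=n_w$. Let $r$ be least such that there is an $r$-nest $(C_s)$ of depth $n_r$. There is no 0-nest of depth 1, so $r\ge1$.

Call $s$, with $|s|\le n_r-m$, *bad* if there are a descendant $s'$ exactly $m$ levels below $s$ and a connected set $C$ with $C_{s'}\subseteq C\subseteq C_s$ and $|N(C)|<r$. Suppose that all these nodes are bad. Start at the root, take its set $C$, and continue from $s'0$ and $s'1$. By (1), this gives an $(r-1)$-nest of depth $n_{r-1}$, a contradiction.

Take the subnest of depth $m$ at a node that is not bad. Suppose that it has no linkage from $t$ to $t'$. By Menger's theorem, a set $S\subseteq N[C_t]\setminus C_{t'}$ with $|S|<r$ meets all the relevant paths. The component $C$ of $G-S$ containing $C_{t'}$ then lies in $C_t$, and $N(C)\subseteq S$. This makes the chosen node bad. □

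**Lemma 8.** *A linked $r$-nest has the following properties.*

(a) *If $s'$ extends $s0$, and $s''$ is at least $r$ levels below $s1$, then some linkage from $s$ to $s'$ avoids $C_{s''}$. The same holds with 0 and 1 exchanged.*

(b) *Let $s$ have at least $r+1$ levels above it and $r$ below it. Then each of $G[N[C_s]]$ and $G-C_s$ contains $r$ disjoint paths from $N(C_s)$ to $P$. Moreover, $P$ meets both $C_s$ and $V(G)\setminus N[C_s]$.*

(c) *If $G$ has degree at most $d$ and $s'$ is at least $d$ levels below $s$, then $N(C_s)\cap N(C_{s'})=\emptyset$.*

*Proof.* For the paths in (a) and (b), Menger's theorem reduces the task to finding one path that avoids a given set $S$ with $|S|<r$.

(a) Some path $Q$ of a linkage from $s$ to $s'$ avoids $S$. So does one of the collars between $s1$ and $s''$, say the collar $F$ in $C_t$. The ends of $Q$ lie outside $C_t$. If $Q$ enters $C_t$, replace the part between its first and last vertices in $N(C_t)$ by a path through $F$. The result avoids $S$ and $C_{s''}$.

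(b) Use the $r$ levels below $s$ for the first graph and the $r$ levels above $s$ for the second. One path $Q$ of a linkage across these levels avoids $S$, and so does one collar $F$, say in $C_t$. Since $Q$ meets $N(C_t)$, the set $Q\cup F$ is connected. It meets both $N(C_s)$ and $P$, as required. Finally, a collar below $s$ lies in $C_s$, and one of $r+1$ collars above $s$ avoids $N[C_s]$.

(c) A common vertex belongs to $N(C_t)$ for all $t$ between $s$ and $s'$. It has a neighbor in each of $d$ disjoint collars and another in $C_{s'}$, which is impossible. □

Now let $M$ be minor-closed, let $3\le d\le\infty$, and let $L$ consist of the graphs of $M$ of degree at most $d$.

**Definition 6 (Tube and join).** Consider a pattern of rank $r$ whose holes have rank $r$. *Strands* for a hole are $r$ disjoint paths, the $i$-th of which joins the $i$-th port to the $i$-th vertex of the hole. If $d<\infty$, each strand must contain an edge. A *tube* is a pattern with one hole and strands for it. A *join* is a pattern with two holes and strands for each. Strands for different holes may intersect.

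A tube $u$ satisfies $x\preceq u(x)$ and $x\preceq x\cdot u$. If $f$ is a join and $f\preceq g$, then $g$ is a join. Let $\pi$ be the tube consisting of $r$ disjoint edges if $d<\infty$, and the identity pattern if $d=\infty$. Every join $g$ satisfies $\pi(x),\pi(y)\preceq g(x,y)$.

**Lemma 9.** *For every $w$ there is an $n$ with the following property. Let $X_s,Y_s$ ($|s|\le n$) be fragments of rank $r\le w$ with $X_\varepsilon\odot Y_\varepsilon\in L$. Suppose that for $|s|<n$ there are joins $f_s$ with*
$$Y_s=f_s(Y_{s0},Y_{s1}),\quad X_{s0}=X_s\cdot f_s(\square,Y_{s1}),\quad X_{s1}=X_s\cdot f_s(Y_{s0},\square).$$
*Then there are a node $s$ and fragments $X^\circ\succeq X_s$, $Y^\circ\succeq Y_s$ such that*
$$X_s\in R(Y^\circ),\qquad Y_s\in R(X^\circ),\qquad R(Y^\circ)\odot R(X^\circ)\subseteq L.$$

*Proof.* Let $I(x)=\{y\mid x\odot y\in M\}$, and let $\nu$ bound the number of these sets in each rank at most $w$. Write $x\le x'$ if $I(x')\subseteq I(x)$, and $x\equiv x'$ if the two sets are equal. Substitution is monotone for $\le$, each $I(x)$ is closed downwards, and $x\preceq x'$ implies $x\le x'$.

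Let $\mu(x)\in\{1,\dots,\nu\}$ count the sets $I(x')$ of rank $r$ that contain $I(x)$. If $x\le x'$, then $\mu(x)\le\mu(x')$, with equality only if $x\equiv x'$. Put $n=2\nu+1$.

*Choice of $s$.* An *enlargement* replaces each $f_s$ by a pattern $g_s\succeq f_s$, keeping $X_\varepsilon$ and the leaf fragments, so that the whole graph is still in $L$. It determines fragments $x_s\succeq X_s$ and $y_s\succeq Y_s$ by the displayed recursions. Choose an enlargement that maximizes $\sum_s\mu(y_s)$.

Since $y_{si}\preceq y_s$ and $x_s\preceq x_{si}$, the number $\mu(y_s)-\mu(x_s)$ never increases along a branch. It has at most $2\nu-1$ values. Starting at depth 1, move to a child with a smaller value as long as there is one. We stop at a node $s$ with $1\le|s|\le n-2$ and
$$y_{s0}\equiv y_{s1}\equiv y_s,\qquad x_{s0}\equiv x_{s1}\equiv x_s.$$
Write $X=x_s$, $Y=y_s$ and $g=g_s$.

*Saturation.* Call a fragment *light* if its degree is at most $d$ and its ports have degree at most $d-1$. If $d=\infty$, every fragment is light. If $d<\infty$, the strands show that all ports of $X,Y,y_{s0},y_{s1}$ have positive degree, so $X$ and $Y$ are light. We claim that
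$$t\le Y\quad\text{for every light }t\in I(X). \tag{2}$$

Since $I(X)=I(x_{s1})$, the set $I(X)$ is closed under $t\mapsto g(y_{s0},t)$, and hence under $\pi$. Moreover $Y\preceq\pi(Y)\equiv\pi(y_{s0})\preceq Y$, so $\pi(Y)\equiv Y$. For light $t\in I(X)$, consider the tube $u_t(x)=g(\pi(x),\pi(t))$. We have
$$u_t(Y)\equiv g(y_{s0},\pi(t))\in I(X).$$

The graph $X\odot u_t(Y)$ also respects a finite degree bound. It arises from $X\odot g(y_{s0},y_{s1})$ by refilling both holes with fragments of degree at most $d$ whose ports have degree 1. Thus replacing $g_s$ by $u_t(g_s(\square,\square))$ gives another enlargement.

No value $\mu(y_{s'})$ decreases in this enlargement, so maximality gives $u_t(Y)\equiv Y$. As $t\preceq u_t(Y)$, this proves (2).

If $d=\infty$, take $X^\circ=X$ and $Y^\circ=Y$. The two memberships hold because $M$ is minor-closed, and the inclusion follows from (2).

*Port degrees.* Let $d<\infty$. We must also prevent the two sides from using the same spare degree at a port. The tube $u(x)=\pi(u_Y(x))$ satisfies $u(Y)\equiv Y$, and its ports and hole vertices have degree 1.

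Take the strands of $u$ given by the first hole of $g$. They avoid the copy of $Y$ in the second hole, while every port is joined to that copy by a path. So each strand has an *exit*, that is, an edge with exactly one end on the strand. No end of an exit is a port or a hole vertex.

Let $k=rd$ and $b_1,\dots,b_r\in\{1,\dots,d-1\}$. We construct a tube $v\preceq u^k$ of degree at most $d$ whose $i$-th port has degree $b_i$ and whose hole vertices have degree 1.

Begin with the strands of $u^k$ alone. While some port $j$ has degree less than $b_j$, add the exit of strand $j$ in the next unused copy of $u$, working away from the ports. For each end of this edge on a strand $i$ whose port still has degree less than $b_i$, contract that strand from its port to this end. Such a contraction raises the port's degree by exactly one, because all earlier attachments to that strand were already contracted into the port. Any other end gets degree 1 or 3. At most $k$ copies are used. Symmetrically, we can prescribe the degrees at the hole and keep degree 1 at the ports.

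Let $a_i$ be the degree of the $i$-th port of $X_s$. The strands give $1\le a_i\le d-1$. Choose such tubes $v$ with hole degrees $a_i$ and $v'$ with port degrees $d-a_i$. Put $X^\circ=X\cdot v$ and $Y^\circ=v'(Y)$. Both have degree at most $d$, and
$$X^\circ\odot Y^\circ\preceq X\odot u^{2k}(Y)\in M.$$
Its minors $X_s\odot Y^\circ$ and $X^\circ\odot Y_s$ have degree at most $d$, so they belong to $L$.

Finally, let $X'\in R(Y^\circ)$ and $Y'\in R(X^\circ)$. Their $i$-th ports have degree at most $a_i$ and $d-a_i$, respectively. Hence $X'\odot Y'$ has degree at most $d$, and $Y'$ is light. Since $Y'\in I(X^\circ)\subseteq I(X)$, (2) gives $Y'\le Y\le Y^\circ$. Thus $X'\in I(Y^\circ)\subseteq I(Y')$, and $X'\odot Y'\in L$. □

**Theorem 2.** *Let $M$ be minor-closed, let $0\le d\le\infty$, and let $L$ consist of the graphs of $M$ of degree at most $d$. The following are equivalent:*

1. *$L$ has the 1-FCP.*
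2. *$L$ is a regular FGS language.*
3. *$L$ has bounded treewidth.*

*Proof.* Only the implication from 3 to 1 needs proof. For $d\le2$ it follows from Theorem 1. Let $d\ge3$, and let $w\ge1$ bound the treewidth. Take $n$ from Lemma 9. Put $\ell=\max(w,d)$ if $d<\infty$, and $\ell=w$ otherwise. Take $h$ from Lemma 7 for $m=2w+1+n(\ell+1)$, and use $T_h$ as the guide. By Lemmas 2 and 5, it suffices to give a step with a pattern of bounded size when $\alpha$ is full and $\beta\in R(\alpha)$.

*The cut.* Let $G=\alpha\odot\beta$, and let $P$ be the set of identified ports. Then $V(G)$ is $h$-high, so $G$ has a linked $r$-nest of depth $m$. Define $\iota(\varepsilon)=0^{w+1}$ and $\iota(si)=\iota(s)\,i\,0^\ell$.

For $|s|\le n$ and $C=C_{\iota(s)}$, let $X_s=G-C$. Let $Y_s$ consist of $N[C]$ and the edges with an end in $C$. Both have the ports $N(C)$. Replacing $Y_{s0}$ and $Y_{s1}$ in $Y_s$ by holes gives a pattern $f_s$. By Lemma 8(a) and (c), we can order the ports from the root downwards so that every $f_s$ is a join.

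Let $s,X^\circ,Y^\circ$ be given by Lemma 9. Write $X=X_s$, $Y=Y_s$, $C=C_{\iota(s)}$ and $Z=N(C)$.

*The step.* Let $\beta_1=\beta\cap X$ and $\beta_2=\beta\cap Y$, each having its vertices in $P\cup Z$ as ports. By Lemma 8(b), each misses a vertex of $P$, so $\|\beta_i\|<\|\beta\|$. We have $\beta=f(\beta_1,\beta_2)$ for an edgeless pattern $f$ on $V(\beta)\cap(P\cup Z)$, a set of at most $|T_h|+w$ vertices.

Let $\varphi_1$ be $X$ with $\beta_1$ replaced by a hole, and let $\varphi_2$ be $Y$ with $\beta_2$ replaced by a hole. For all $x,y$,
$$\alpha\odot f(x,y)=\varphi_1(x)\odot\varphi_2(y).$$
Put $\alpha_1=Y^\circ\cdot\varphi_1$ and $\alpha_2=X^\circ\cdot\varphi_2$. The conclusions of Lemma 9 give $\beta_i\in R(\alpha_i)$ and $f(R(\alpha_1),R(\alpha_2))\subseteq R(\alpha)$.

*Tameness.* Since $Y\cdot\varphi_1\preceq\alpha_1$, it is enough to find a witness for $Y\cdot\varphi_1$. This is the graph $\alpha\cup\beta_2$ with the ports $(P\setminus C)\cup(Z\setminus V(\alpha))$.

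Lemma 8(b) gives $r$ disjoint paths from $Z$ to $P$ in $G[N[C]]$. Each contains only one vertex of $Z$, so they lie in $Y$. For $z\in Z\setminus V(\alpha)$, follow its path to the first vertex of $\alpha$. This vertex lies in $P\cap C$, so it is a port of $\alpha$ but not of $Y\cdot\varphi_1$. Add the part of the path just traversed to that vertex's branch set in the witness for $\alpha$. Each new port thereby replaces a different old port, and we obtain a witness.

The paths in $G-C$ show in the same way that $\alpha_2$ is tame. □

Theorem 2 applies to $\mathcal G_{d,w}$ for all $d$ and $w$. Since graphs excluding a fixed planar minor have bounded treewidth [10], it also applies to every minor-closed class that omits a planar graph.

## 5 Languages without the 1-Finite Context Property

For a given system, let $\kappa$ be the largest number of vertices of a pattern in a rule. We delete predicates that occur in no derivation from the initial predicate.

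For a language $U$, let $U^{\ne}$ consist of the graphs of $U$ with an additional *weight* in $\mathbb Z_3$ on each edge, such that the total weight is nonzero. If $U$ has finite index, so does $U^{\ne}$.

**Lemma 10.** *In a regular FGS for $U^{\ne}$ with the 1-FCP, no derivation has incomparable nodes $v_1,v_2$ such that both $\beta_{v_1}$ and $\beta_{v_2}$ contain an edge.*

*Proof.* Suppose otherwise. We may assume that the derivation starts at the initial predicate. Choose an edge of each $\beta_{v_i}$. Since $GL(q_{v_i})$ is a residual, exactly two of the three weights for this edge keep the fragment in $GL(q_{v_i})$. The sum of two 2-element subsets of $\mathbb Z_3$ is $\mathbb Z_3$, so a graph of total weight zero is derivable, a contradiction. □

**Theorem 3.** *Let $U$ have finite index. Then $U^{\ne}$ has the 1-FCP if and only if $U$ has bounded pathwidth.*

*Proof.* One direction is Theorem 1. Conversely, every graph of $U$ with an edge has a weighting in $U^{\ne}$. By Lemma 10, all its edges are created along one path of a derivation. The bags on this path, together with singleton bags for the remaining isolated vertices, form a path decomposition of width less than $\kappa$. □

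**Theorem 4.** *Let $p\ge1$ and $\lambda=(3^p+1)/2$. Let $U$ consist of the trees of degree at most 3 with at most $\lambda$ leaves. Then $U^{\ne}$ has finite index and pathwidth at most $p$, and every regular FGS for it with the 1-FCP has rank greater than $3^p/18$.*

*Proof.* Finite index follows from Lemma 1(a). By Lemma 1(b) and induction, a tree of pathwidth at least $j+1$ has at least $(3^j+3)/2$ leaves. This gives the bound on pathwidth.

Take a system of rank $\rho$ with the 1-FCP. A *stub* of a fragment is a port together with an incident edge. Let $\sigma(\beta)$ count the stubs of $\beta$, and let $\ell(\beta)$ count its inner leaves. Every derivable fragment has $\sigma\le3\rho$.

Choose $q$ and $\beta\in GL(q)$ with $\sigma(\beta)+\ell(\beta)\ge\lambda$ and with $\sigma(\beta)$ as large as possible. A tree with $\lambda$ leaves shows that there is a candidate. It suffices to prove $\ell(\beta)<2\sigma(\beta)$, since then $\lambda<3\sigma(\beta)\le9\rho$.

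Suppose that $\ell(\beta)\ge2\sigma(\beta)$. Then also $\ell(\beta)\ge2$. Splitting each port into one leaf per stub breaks $\beta$ into at most $\max(\sigma(\beta),1)$ trees. Replace each tree by a path, its *spine*, with pendant paths attached at distinct internal vertices. There is one *leg* ending in each stub of the tree, and there may be *teeth* ending in inner leaves. Each spine has two inner leaves, so we can choose the teeth to keep the total $\ell(\beta)$.

The spines and teeth form the *core*. Vertices of degree 3 cut the core into *segments*, and we give each segment more than $\kappa$ internal vertices. Keep the total weight, and call the resulting fragment $\beta'$. Then $\gamma_q\odot\beta'$ is a tree of degree at most 3 with the same weight and number of leaves as $\gamma_q\odot\beta$. Hence $\beta'\in GL(q)$.

In a derivation of $\beta'$, take a lowest node $v$ such that all core vertices are inner in $\beta_v$. Each segment has an internal vertex outside the bag of $v$. This vertex is inner in $\beta_{v'}$ for a child $v'$, and by Lemma 10 the child is the same for all segments.

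Call a vertex *lost* if it is not inner in $\beta_{v'}$. All ports of $\beta'$ and at least one core vertex are lost. A path starting at a vertex that is not lost reaches its first lost vertex through a stub of $\beta_{v'}$.

Suppose that $b$ inner leaves are lost, and that $a$ legs have a lost spine vertex. Each of the other $\sigma(\beta)-a$ legs contains a stub of $\beta_{v'}$. Each lost end of a segment gives its own stub on that segment, so the core contains at least $2a+b$ stubs. It also contains at least one. Therefore
$$\sigma(\beta_{v'})\ge\sigma(\beta)+\max(b,1),\qquad \ell(\beta_{v'})\ge\ell(\beta)-b.$$
This contradicts the choice of $\beta$. □

Without the 1-FCP, rank 1 suffices for this language, since leaves and weights can be counted bottom-up.

**Theorem 5.** *Let $3\le d\le\infty$ and $w\ge2$. The language $L$ of connected graphs of degree at most $d$ and treewidth at most $w$ does not have the 1-FCP.*

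*Proof.* Suppose that it does. Let $J$ be a subgraph-minimal graph of degree at most 3 and treewidth greater than $w$, and let $ab$ be an edge of $J$. Treewidth is the maximum over blocks, so $J-ab$ is connected.

To *twist* an edge $xy$, replace it by a copy of $J-ab$ and edges $xa$ and $by$. Twisting a bridge of a graph in $L$ gives a graph in $L$. Twisting an edge on a cycle creates a subdivision of $J$, and so leaves $L$.

Consider a derivation of some $G\in L$.

*Claim 1. If $D\subseteq E(\beta_v)$ and $G-D$ is connected, then $\beta_v-D\in GL(q_v)$.*

Otherwise $D$ disconnects $H=\gamma_{q_v}\odot\beta_v$. Take a minimal $D'\subseteq D$ that disconnects $H$, and an edge $e\in D'$. In $\beta_v$, delete $D'\setminus\{e\}$ and twist $e$. In $H$ this twists a bridge of a connected graph, so the new fragment belongs to $GL(q_v)$. In $G$ it twists an edge on a cycle, because $G-D'$ is connected. Thus a graph outside $L$ is derivable, a contradiction.

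A *bond* is a minimal set of edges whose deletion disconnects $G$.

*Claim 2. If a bond lies in the union of the fragments at the children of a node, then it lies in one of them.*

Otherwise each child contains only a proper subset of the bond. By Claim 1 these subsets can be deleted simultaneously, which derives a disconnected graph.

We now choose $G$. Let $W_0$ be a path of two edges, with its ends as terminals. To obtain $W_{c+1}$, take a path of five edges, again with its ends as terminals, and replace each of its second and fourth edges by two parallel copies of $W_c$. Let $G$ consist of two parallel copies of $W_c$ between vertices $x$ and $y$. It is connected, series parallel and of degree at most 3, so $G\in L$.

*Claim 3. All edges of some $x$–$y$ path are created along one path from the root of the derivation.*

Suppose not. If $K_1$ and $K_2$ are minimal $x$–$y$ edge cuts of the two copies, then $K_1\cup K_2$ is a bond. Let $\mathcal K_v$ consist of the bonds of this form that contain no edge created at $v$ or above it. By assumption, $\mathcal K_v$ is never empty.

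Suppose that all its members lie in $\beta_v$, as they do at the root. By Claim 2, each lies in the fragment of one child. Any two members $K_1\cup K_2$ and $K'_1\cup K'_2$ both meet the member $K_1\cup K'_2$, so this child $v'$ is always the same. Since $\mathcal K_{v'}\subseteq\mathcal K_v$, we can descend forever. This proves Claim 3.

The path $Q$ of Claim 3 joins the terminals of one copy of $W_c$. For any such path, $W_c$ minus its terminals contains a model of $T_c$ whose branch sets all meet $Q$, and whose root set contains the neighbors of the terminals. This is clear for $c=0$. In $W_{c+1}$, use the two copies of $W_c$ traversed by the path for the two subtrees. The other two copies, together with their terminals, form the root set.

Choose a vertex of $Q$ in the branch set of each leaf. Order these $2^c$ vertices by the first bag in which they occur along the derivation path. For each split of this order, one bag meets all paths between the two parts. Lemma 3 gives $2^c\le(2c)^\kappa$, which is false for large $c$. □

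## 6 Conclusions

We have studied which graph languages satisfy the hypothesis behind distributional learning of regular FGSs. For minor-closed classes and their restrictions to bounded degree, the 1-FCP holds whenever there is a grammar. For languages of finite index, bounded pathwidth guarantees it, at a worst-case cost of $\Theta(3^p)$ ports. Beyond bounded pathwidth, one inequality modulo 3 destroys it. So does imposing connectivity on $\mathcal G_{d,w}$ for $d\ge3$ and $w\ge2$.

These results use the conventions of Section 2. In particular, our systems are not in Chomsky normal form, and Theorem 5 relies on residuals containing disconnected fragments. The rank obtained in Theorem 2 is very large. It remains open whether a rank polynomial in $w$ suffices for $\mathcal G_{d,w}$, and whether the 1-FCP is decidable for monadic second-order definable languages of bounded treewidth.

## References

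1. Bienstock, D., Robertson, N., Seymour, P., Thomas, R.: Quickly excluding a forest. J. Comb. Theory B **52**, 274–283 (1991)
2. Carme, J., Gilleron, R., Lemay, A., Terlutte, A., Tommasi, M.: Residual finite tree automata. In: DLT 2003. arXiv:cs/0609015
3. Cattell, K., Dinneen, M.J., Fellows, M.R.: A simple linear-time algorithm for finding path-decompositions of small width. Inf. Process. Lett. **57**, 197–203 (1996)
4. Clark, A.: A learnable representation for syntax using residuated lattices. In: FG 2009. LNCS, vol. 5591, pp. 183–198. Springer (2011)
5. Courcelle, B.: The monadic second-order logic of graphs. I. Recognizable sets of finite graphs. Inf. Comput. **85**, 12–75 (1990)
6. Ellis, J.A., Sudborough, I.H., Turner, J.S.: The vertex separation and search number of a graph. Inf. Comput. **113**, 50–79 (1994)
7. Fraigniaud, P., Nisse, N.: Monotony properties of connected visible graph searching. Inf. Comput. **206**, 1383–1393 (2008)
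8. Kanazawa, M., Yoshinaka, R.: The strong, weak, and very weak finite context and kernel properties. In: LATA 2017. LNCS, vol. 10168. Springer (2017)
9. Lagergren, J., Arnborg, S.: Finding minimal forbidden minors using a finite congruence. In: ICALP 1991. LNCS, vol. 510. Springer (1991)
10. Robertson, N., Seymour, P.D.: Graph minors. V. Excluding a planar graph. J. Comb. Theory B **41**, 92–114 (1986)
11. Robertson, N., Seymour, P.D.: Graph minors. XX. Wagner's conjecture. J. Comb. Theory B **92**, 325–357 (2004)
12. Shoudai, T., Matsumoto, S., Suzuki, Y.: Distributional learning of regular formal graph system of bounded degree. In: ILP 2016. LNAI, vol. 10326, pp. 68–80. Springer (2017)
13. Shoudai, T., Matsumoto, S., Suzuki, Y., Uchida, T.: Distributional learning of graph languages generated by fixed-interface clause systems. arXiv:2604.26333 (2026)
14. Thomas, R.: A Menger-like property of tree-width: the finite case. J. Comb. Theory B **48**, 67–76 (1990)
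15. Uchida, T., Shoudai, T., Miyano, S.: Parallel algorithms for refutation tree problem on formal graph systems. IEICE Trans. Inf. Syst. **E78-D**(2), 99–112 (1995)
16. Yoshinaka, R.: Integration of the dual approaches in the distributional learning of context-free grammars. In: LATA 2012. LNCS, vol. 7183, pp. 538–550. Springer (2012)
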